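# CD-ASGD: Accelerating Importance-Sampled Asynchronous SGD using Conflict Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) replaces the largest condition number in the convergence bound of stochastic gradient descent (SGD) by the average one. The IS-ASGD theorem of Wang, Li, Ye and Chen states the same gain for lock-free asynchronous SGD. We show that the condition number can be removed from the iteration bound altogether. Our algorithm, CD-ASGD, keeps one shared vector, sparse reads and writes, and a pre-generated sample sequence. Each step is implicit and is damped by the importance of the samples that conflict with it. Its bound holds for every sampling distribution and every delay bound, without bounded gradients, against a scheduler that sees the samples. The delay term does not depend on the sampling distribution. We also count all local gradient evaluations. For delays up to the sparsity threshold and accuracies that need less than one pass over the data, this count matches a lower bound for all randomized algorithms, for every list of Lipschitz constants.

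## 1 Introduction

Consider the empirical risk minimization problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\phi_i(w)+\frac\mu2\|w\|^2, \tag{1}$$

where each $f_i$ is $\mu$-strongly convex with an $L_i$-Lipschitz gradient. Let $w_\star$ be the minimizer. We seek $w$ with $\mathbb E\|w-w_\star\|^2\le\epsilon$, and write

$$\kappa_i=\frac{L_i}{\mu},\qquad \bar\kappa=\frac1n\sum_i\kappa_i,\qquad \sigma^2=\frac1n\sum_i\|\nabla f_i(w_\star)\|^2,\qquad N=\frac{\sigma^2}{\mu^2\epsilon}.$$

For large sparse datasets, a standard solver is lock-free asynchronous SGD (ASGD) [1]. Its threads read and update a shared model coordinate by coordinate, with delays of at most $\tau$ iterations.

### 1.1 Importance Sampling for Faster ASGD

Non-uniform sampling for serial SGD was analyzed by Zhao and Zhang [2] and by Needell, Srebro and Ward [3]. Wang et al. [4] combined it with the perturbed iterate analysis of Mania et al. [5]. Their main result (Lemma 2 of [4], with $\sigma$ as in [3]) states that IS-ASGD needs

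$$O\Big(\log\frac{\epsilon_0}{\epsilon}\,\Big(\bar\kappa+\frac{\bar\kappa}{\min_i\kappa_i}N\Big)\Big)\ \text{ iterations if }\ \tau=O\Big(\min\Big\{\frac n{\bar\Delta},\ \max_i\kappa_i+N\Big\}\Big). \tag{2}$$

Here $\bar\Delta$ is the average degree of the conflict graph, and we read $\epsilon_0$ as the initial squared error.

Several sharper results are known. For one thread, partially biased sampling gives $O((\bar\kappa+N)\log(\epsilon_0/\epsilon))$ [3]. Let $\pi$ be the largest fraction of samples that share a feature. Leblond et al. [6] analyze ASGD without bounded gradients, with linear speedup for delays of order at most $\pi^{-1/2}$. Stich et al. [7] extend the range to $\pi^{-1}$. Zhou et al. [8] obtain the accelerated finite-sum rate without locks, but need full passes over the data.

### 1.2 Remaining Bottlenecks: Conditioning and Scheduling

**Conditioning.** Each ASGD bound above either has a term linear in a condition number or replaces $\sigma$ by a uniform gradient bound. Serial implicit (proximal) steps avoid both [9, 10]. For one thread and equal constants, $\tilde O(N+\sqrt{N\kappa})$ gradient evaluations already follow from Khaled and Jin [10], and we do not claim that case. The difficulty is to make such long steps safe when they overlap.

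**Scheduling.** The analyses in [6, 7, 8] assume that the vector read is independent of the sample used. This fails when a thread reads only the features of its sample, a gap that both [6] and [8] point out. The appendix of [5] and Alistarh et al. [11] allow dependence, at the price of bounded gradients and extra smoothness factors. Dahan et al. [12] treat data-dependent delays for smooth objectives by momentum.

### 1.3 CD-ASGD for a Condition-Free Bound

CD-ASGD changes the step of IS-ASGD and removes both bottlenecks. Theorem 1 bounds its error for any sampling distribution. The consequences below assume $\pi\le1/2$; Section 4.3 treats the other case.

1. For every $\tau$, it suffices to run
$$O\big((1+\tau\delta)N\big)\ \text{ iterations},$$
where $\delta\le\pi$ is a residual-weighted average of the feature frequencies. For $\tau=O(1/\delta)$, the term $\bar\kappa$, the ratio $\bar\kappa/\min_i\kappa_i$ and the logarithm in (2) all disappear. For linear models, an iteration costs one sparse update and one scalar equation.

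2. For general losses and $\tau=O(\min\{n/\bar\Delta,1/\delta\})$, the whole run uses $O(N+\sqrt{N\bar\kappa})$ gradient evaluations.

3. Order the samples so that $\kappa_1\ge\dots\ge\kappa_n$, and let
$$\Psi(x)=x+\frac{\sqrt x}{n}\sum_{i>n/x}\sqrt{\kappa_i}. \tag{3}$$
If $\tau=O(n/\Delta_{\max})$, where $\Delta_{\max}$ is the largest conflict degree, then $O(\Psi(O(N)))$ evaluations suffice. For $6\le N\le n$, every randomized algorithm, even a serial one, needs $\Omega(\Psi(N/2))$.

Our delay conditions involve more than $\bar\Delta$. Section 4.2 shows that some change is necessary: under the delay condition of (2) alone, no method with one gradient per iteration satisfies (2).

Section 2 presents the algorithm and Section 3 proves the upper bounds. Section 4 treats optimality, wall-clock time and dense data. Section 5 concludes.

## 2 Conflict Damping for Asynchronous SGD

We use the two assumptions of [4].

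- **$\mu$-Convex:** each $f_i$ is $\mu$-strongly convex, that is, $\phi_i$ is convex.
- **$L_i$-Lipschitz:** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L_i\|x-y\|$ for all $x,y$. Then $\nabla\phi_i$ is $(L_i-\mu)$-Lipschitz.

Let $c_i$ be the set of coordinates on which $\phi_i$ depends. Coordinates that lie in no $c_i$ are deleted. We assume $N\ge1$.

### 2.1 Importance Sampling with Implicit Steps

Fix probabilities $p_i>0$ and draw $i_1,\dots,i_T$ independently from $p$ before the run. Put

$$h_i=\frac{\phi_i}{\mu np_i},\qquad \ell_i=\frac{\kappa_i}{np_i},\qquad A_t=t+\tau .$$

Then $h_i$ is convex and $\ell_i$-smooth, and $\mathbb E\,\nabla h_{i_t}(w_\star)=-w_\star$.

As in asynchronous dual averaging [13], the shared vector $z$ stores a sum of gradients. The model at iteration $t$ is $-z/A_t$, so the regularizer causes no dense writes. An implicit step finds $y$ with $A_ty=-z-\nabla h_{i_t}(y)$ and adds $\nabla h_{i_t}(y)$ to $z$. For $\tau=0$, this is the modified SGD of Shalev-Shwartz and Zhang [14].

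### 2.2 Conflict Imbalance

Suppose that $k$ overlapping iterations read the same value of a coordinate along which their losses are very sharply curved. Each implicit step removes nearly the whole error. Together they multiply it by about $1-k$.

Importance sampling adds a second imbalance. It makes some conflicts more frequent, and it magnifies the updates of rarely drawn samples by $1/(np_i)$. The damping should therefore depend on both the number and the weights of the conflicting updates.

### 2.3 Conflict Damping for IS-ASGD

Choose scores $u_{i,v}>0$ for $v\in c_i$, and set $u_{i,v}=0$ otherwise. The default is *unit scores*, $u_{i,v}=1$ on $c_i$. Let

$$a_{t,v}=\frac{u_{i_t,v}}{np_{i_t}},\qquad \bar u_v=\frac1n\sum_iu_{i,v}=\mathbb E\,a_{t,v},\qquad W_t=\{1\le s\le T:\ 0<|s-t|\le\tau\}.$$

For $v\in c_{i_t}$, define

$$C_{t,v}=\sum_{s\in W_t}\frac{a_{s,v}}{a_{t,v}},\qquad M_{t,v}=1+2C_{t,v}+\frac{\tau\bar u_v}{a_{t,v}}. \tag{4}$$

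We regard $C_t$ and $M_t$ as diagonal matrices on the coordinates $c_{i_t}$. For such a matrix $M$, write $\|x\|_M^2=\sum_{v\in c_{i_t}}M_vx_v^2$. Given $\bar u$, sliding-window sums compute (4) while the sequence is generated, at cost $O(|c_{i_t}|)$ per iteration.

> **Algorithm 1: CD-ASGD**
>
> 1. Generate $i_1,\dots,i_T$ and $M_1,\dots,M_T$. Set $z=0$.
> 2. **Parallel do:** take the next iteration number $t\le T$.
>    - Read the coordinates $c_{i_t}$ of $z$ one at a time, obtaining $\hat z_t$.
>    - Locally find $y_t\in\mathbb R^{c_{i_t}}$ such that $g_t=\nabla h_{i_t}(y_t)$ and $r_t=A_ty_t+\hat z_t+M_tg_t$ satisfy
>    $$\|r_t\|_{M_t^{-1}}\le\tfrac14\|g_t\|_{M_t}. \tag{5}$$
>    - For each $v\in c_{i_t}$, atomically add $g_{t,v}$ to $z_v$.
> 3. When all iterations have finished, return $w_T=-z/A_T$.

The damping changes only the point where the gradient is evaluated. The gradient is written with its full importance weight.

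Damping by the amount of overlap is familiar from synchronous coordinate and dual methods [15, 16]. Cyclades [17] inspects the conflicts of pre-drawn samples in order to avoid them. Here the conflicts are allowed to happen, and (4) absorbs them in every execution. Condition (5) is a relative error test in the style of [18].

For a linear model $h_i(y)=\varphi_i(\langle x_i,y\rangle)$, we get $r_t=0$ by taking $g_t=\alpha x_i$ with $i=i_t$, where

$$\alpha=\varphi_i'\Big(-\frac{\langle x_i,\hat z_t\rangle+\alpha\|x_i\|_{M_t}^2}{A_t}\Big).$$

This scalar equation is monotone. As in IS-ASGD, the write is a multiple of $x_i$. For general losses, we chain two accelerated methods, an idea from [19].

**Lemma 1.** *Condition (5) can be met with at most $13+10\sqrt{\|M_t\|\,\ell_{i_t}/A_t}$ gradient evaluations.*

*Proof.* We use two published bounds for a convex $\Lambda$-smooth function $Q$ with minimizer $x^\circ$.

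- From $x_0$, $j$ accelerated gradient steps give $Q(x_j)-Q(x^\circ)\le2\Lambda\|x_0-x^\circ\|^2/(j+1)^2$ [20].
- From $x_0$, $j$ steps of OGM-G give $\|\nabla Q(x_j)\|^2\le4\Lambda(Q(x_0)-Q(x^\circ))/(j+1)^2$ [21].

Drop the indices. Put $y=-\hat z/A+M^{1/2}x$ and $Q(x)=h(y)+\frac A2\|x\|^2$. Then $Q$ is $A$-strongly convex and $\Lambda$-smooth with $\Lambda=A+\|M\|\ell$. Its gradient is $\nabla Q(x)=M^{1/2}g+Ax=M^{-1/2}r$.

Start at $0$ and run the two methods in succession, each for $j=\lceil5\sqrt{\Lambda/A}\rceil$ steps. The result $x$ satisfies

$$\|\nabla Q(x)\|\le\sqrt8\,\Lambda\|x^\circ\|/(j+1)^2\le A\|x^\circ\|/6.$$

By strong convexity, $A\|x^\circ\|\le A\|x\|+\|\nabla Q(x)\|\le\|g\|_M+2\|\nabla Q(x)\|$. Hence $4\|\nabla Q(x)\|\le\|g\|_M$, which is (5). The cost is $2j+1$ evaluations. ∎

## 3 Convergence Analysis of CD-ASGD

### 3.1 Perturbed Reads

**Delay and scheduler.** Iterations start in order, and iteration $t$ finishes before iteration $t+\tau+1$ starts. Subject to this, a scheduler interleaves the single-coordinate reads and writes arbitrarily. It may use its own random seed, the whole problem and the execution so far. It may also use $i_1,\dots,i_{t'+\tau}$, where $t'$ is the last iteration started. So it sees every index that any thread has used, including those in (4).

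The model has two consequences. First, with $z_t=\sum_{s\le t}g_s$, every execution satisfies

$$|\hat z_{t,v}-z_{t-1,v}|\le\sum_{s\in W_t}|g_{s,v}|\qquad(v\in c_{i_t}). \tag{6}$$

Second, no iteration beyond $t+\tau$ has started when $t$ finishes. Therefore

$$g_t\ \text{ is a function of the seed and of }\ i_1,\dots,i_{t+2\tau}. \tag{7}$$

We do not assume that $\hat z_t$ is independent of $i_t$.

**Conflict graph.** Let $\Delta_i=|\{j:c_j\cap c_i\ne\varnothing\}|$, where $j=i$ is counted. Its mean is $\bar\Delta$ and its maximum is $\Delta_{\max}$. Let $\pi_v$ be the fraction of samples containing $v$, let $\pi=\max_v\pi_v$, and put

$$\sigma_v^2=\frac1n\sum_i[\nabla f_i(w_\star)]_v^2,\qquad \delta=\frac{\sum_v\pi_v\sigma_v^2}{\sigma^2}\le\pi\le\frac{\Delta_{\max}}n .$$

### 3.2 Bounding the Iterations

Define the sampling residual and the conflict residual by

$$S_p=\sum_i\frac{\|\nabla\phi_i(w_\star)\|^2}{n^2p_i},\qquad S_u=\sum_v\frac{\bar u_v}{n}\sum_{i:\,v\in c_i}\frac{[\nabla\phi_i(w_\star)]_v^2}{u_{i,v}} .$$

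For fixed scores, $S_u$ does not depend on $p$.

**Theorem 1.** *For all $p$, $u$, $\tau\ge0$, $T\ge1$ and every scheduler, Algorithm 1 satisfies*

$$\mathbb E\|w_T-w_\star\|^2\le\frac{23\,S_p+56\,\tau S_u}{\mu^2(T+\tau)} .$$

*Proof.* Put

$$b_t=\nabla h_{i_t}(w_\star),\qquad e_t=g_t-b_t,\qquad \xi_t=b_t+w_\star .$$

The vectors $b_t$ and $e_t$ are supported on $c_{i_t}$. The $\xi_t$ are independent with mean zero. With the convention $0/0=0$,

$$V:=\frac{S_p}{\mu^2}=\mathbb E\|b_t\|^2,\qquad V':=\frac{S_u}{\mu^2}=\sum_v\bar u_v\,\mathbb E\frac{b_{t,v}^2}{a_{t,v}} .$$

All expectations below are finite, because there are finitely many sample sequences and interleavings.

*Step 1: expanding the error.* Let $U=z_T+A_Tw_\star=-A_T(w_T-w_\star)$ and $X=\tau w_\star+\sum_t\xi_t$. Then $U=X+\sum_te_t$, so

$$\|U\|^2=\|X\|^2+\sum_t\Big(2\Big\langle e_t,\,X+\sum_{s<t}e_s\Big\rangle+\|e_t\|^2\Big).$$

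Moreover,

$$X+\sum_{s<t}e_s=z_{t-1}+A_tw_\star+b_t+\sum_{s>t}\xi_s .$$

By (7), $\mathbb E\langle e_t,\xi_s\rangle=0$ for $s>t+2\tau$. Setting $\zeta_t=\sum_{t<s\le\min(T,\,t+2\tau)}\xi_s$, we obtain

$$\mathbb E\|U\|^2=\mathbb E\|X\|^2+\mathbb E\sum_tR_t,\qquad R_t=2\langle e_t,\,z_{t-1}+A_tw_\star+b_t+\zeta_t\rangle+\|e_t\|^2. \tag{8}$$

Steps 2 and 3 bound $\sum_tR_t$ in every execution.

*Step 2: the implicit step.* Convexity of $h_{i_t}$ gives $\langle e_t,w_\star\rangle\le\langle e_t,y_t\rangle$. Substituting $A_ty_t=r_t-\hat z_t-M_te_t-M_tb_t$ yields

$$R_t\le2\langle e_t,z_{t-1}-\hat z_t\rangle+\|e_t\|^2-2\|e_t\|_{M_t}^2+2\langle e_t,\ r_t+\zeta_t-(M_t-I)b_t\rangle . \tag{9}$$

By (5), $2\langle e_t,r_t\rangle\le\frac12\|e_t\|_{M_t}^2+\frac12\|e_t\|_{M_t}\|b_t\|_{M_t}$. Since $M_t\succeq I$, we also have $\|(M_t-I)b_t\|_{M_t^{-1}}\le\|b_t\|_{M_t}$.

*Step 3: absorbing the conflicts.* Let $B_{t,v}=\sum_{s\in W_t}|b_{s,v}|$. By (6),

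$$2\langle e_t,z_{t-1}-\hat z_t\rangle\le2\sum_{s\in W_t}\sum_v|e_{t,v}e_{s,v}|+2\|e_t\|_{M_t}\|B_t\|_{M_t^{-1}} .$$

Only $v\in c_{i_t}\cap c_{i_s}$ contributes to the double sum, and for such $v$,

$$2|e_{t,v}e_{s,v}|\le\frac{a_{s,v}}{a_{t,v}}e_{t,v}^2+\frac{a_{t,v}}{a_{s,v}}e_{s,v}^2 .$$

The relation $s\in W_t$ is symmetric. Summed over $t$, the double sums therefore total at most $2\sum_t\|e_t\|_{C_t}^2$. Now sum (9) over $t$ and use $I+2C_t\preceq M_t$:

$$\sum_tR_t\le\sum_t\Big(-\tfrac12\|e_t\|_{M_t}^2+\|e_t\|_{M_t}Y_t\Big)\le\tfrac12\sum_tY_t^2, \tag{10}$$

where $Y_t=2\|\zeta_t\|_{M_t^{-1}}+2\|B_t\|_{M_t^{-1}}+\frac52\|b_t\|_{M_t}$. The right side depends only on the sample sequence, and not on the scheduler.

*Step 4: averaging over the samples.* We have

$$\tfrac12Y_t^2\le6\|\zeta_t\|^2_{M_t^{-1}}+6\|B_t\|^2_{M_t^{-1}}+10\|b_t\|^2_{M_t}.$$

If $\tau=0$, then $\zeta_t=0$. Otherwise $1/M_{t,v}\le a_{t,v}/(\tau\bar u_v)$. The vector $\zeta_t$ is independent of $i_t$, and $\mathbb E\zeta_{t,v}^2\le2\tau\,\mathbb Eb_{t,v}^2$. Hence

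$$\mathbb E\|\zeta_t\|^2_{M_t^{-1}}\le2V.$$

By Cauchy–Schwarz, $B_{t,v}^2\le C_{t,v}\sum_{s\in W_t}a_{t,v}b_{s,v}^2/a_{s,v}$ for $v\in c_{i_t}$. We have $M_{t,v}\ge2C_{t,v}$ and $|W_t|\le2\tau$, and $i_s$ is independent of $i_t$ for $s\neq t$. Hence

$$\mathbb E\|B_t\|^2_{M_t^{-1}}\le\tau V'.$$

The same independence and (4) give

$$\mathbb E\|b_t\|^2_{M_t}\le V+5\tau V'.$$

Together these show $\frac12\mathbb EY_t^2\le22V+56\tau V'$.

Finally, Cauchy–Schwarz gives $w_{\star,v}^2=(\mathbb Eb_{t,v})^2\le\bar u_v\,\mathbb E[b_{t,v}^2/a_{t,v}]$. So $\|w_\star\|^2\le V'$ and $\mathbb E\|X\|^2\le\tau^2V'+TV$. By (8) and (10),

$$\mathbb E\|U\|^2\le23TV+(56T+\tau)\tau V'\le A_T(23V+56\tau V').$$

Dividing by $A_T^2$ completes the proof. ∎

To compare with (2), we express the residuals through $\sigma$. The numbers $[\nabla\phi_i(w_\star)]_v$ have mean $-\mu w_{\star,v}$ and variance $\sigma_v^2$. At most a fraction $\pi_v$ of them are nonzero, so Cauchy–Schwarz gives $\mu^2w_{\star,v}^2\le\pi_v(\sigma_v^2+\mu^2w_{\star,v}^2)$. When $\pi_v\le1/2$, it follows that

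$$\mu^2w_{\star,v}^2\le2\pi_v\sigma_v^2,\qquad \frac1n\sum_i[\nabla\phi_i(w_\star)]_v^2\le2\sigma_v^2 . \tag{11}$$

**Corollary 1.** *Let $\pi\le1/2$. With unit scores and any $p$ satisfying $p_i\ge1/(2n)$, every $T\ge112(1+\tau\delta)N$ gives $\mathbb E\|w_T-w_\star\|^2\le\epsilon$.*

*Proof.* By (11), $S_p\le4\sigma^2$ and $S_u\le2\delta\sigma^2$. Apply Theorem 1. ∎

Known bounds on the gradients let us choose $p$ and $u$ separately. For the cross-entropy loss of a linear classifier, $|[\nabla\phi_i]_v|\le|x_{i,v}|$. Taking $p_i\propto\|x_i\|$ and $u_{i,v}=|x_{i,v}|$ gives

$$S_p\le\Big(\frac1n\sum_i\|x_i\|\Big)^2,\qquad S_u\le\frac1{n^2}\sum_{i,j}\sum_v|x_{i,v}x_{j,v}| .$$

This needs no condition on $\pi$. For unit vectors, the last expression is at most $\bar\Delta/n$. It can be small even when the conflict graph is complete, because a conflict costs only as much as the shared entries.

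### 3.3 Bounding the Gradient Evaluations

By Lemma 1, the local work on sample $i$ grows like $\sqrt{\kappa_i}$. The few most expensive samples can be left out entirely. *Trimmed CD-ASGD* uses unit scores and $p_i=1/n$ in all formulas, but draws each index uniformly from $\{i:i>n/(2T)\}$.

**Theorem 2.** *Let $\pi\le1/2$ and $T=\lceil224(1+\tau\delta)N\rceil$. Against every scheduler, trimmed CD-ASGD satisfies $\mathbb E\|w_T-w_\star\|^2\le\epsilon$. Its expected number of gradient evaluations is*

$$O\Big(T+\frac{\sqrt T}n\sum_{i>n/(2T)}\sqrt{\chi_i\kappa_i}\Big),\qquad \chi_i=1+\min\Big\{\frac{\tau\Delta_i}n,\ \tau\pi+\ln(1+|c_i|)\Big\}. \tag{12}$$

*In each of the following cases, $T=O(N)$.*

- *If $\tau=O(\min\{n/\bar\Delta,1/\delta\})$, then (12) is $O(N+\sqrt{N\bar\kappa})$.*
- *If $\tau=O(n/\Delta_{\max})$, then (12) is $O(\Psi(2T))$.*
- *If $\tau=O(1/\pi)$, then (12) is $O\big(\Psi(2T)\sqrt{\ln(2+\max_i|c_i|)}\big)$.*

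*Proof.* A sequence of $T$ uniform indices avoids $\{i\le n/(2T)\}$ with probability at least $1/2$. Conditioned on this event, it has the trimmed law. Extend the scheduler to all sequences by letting it finish in a fixed admissible order once it sees an excluded index. Corollary 1 bounds the expected error of the untrimmed run by $\epsilon/2$. Conditioning at most doubles it.

In the trimmed run, each index has probability at most $2/n$. Condition on $i_t=i$. The quantity $\max_vC_{t,v}$ is at most the number of $s\in W_t$ whose sample conflicts with $i$. Its mean is therefore at most $4\tau\Delta_i/n$.

Each $C_{t,v}$ is also binomial with mean at most $4\tau\pi$. By Jensen's inequality,

$$\mathbb E\max_vC_{t,v}\le\ln\sum_{v\in c_i}\mathbb E\exp(C_{t,v})\le\ln|c_i|+7\tau\pi .$$

The last term of $M_{t,v}$ equals $\tau\pi_v\le\tau\min\{\pi,\Delta_i/n\}$. Hence $\mathbb E[\|M_t\|\mid i_t=i]=O(\chi_i)$. Lemma 1, Jensen's inequality and $\sum_tA_t^{-1/2}\le2\sqrt T$ now give (12).

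The first case follows from $\frac1n\sum_i\sqrt{\chi_i\kappa_i}\le\sqrt{(1+\tau\bar\Delta/n)\bar\kappa}$. The other two follow from the definition of $\chi_i$ and from $\delta\le\pi\le\Delta_{\max}/n$. ∎

For example, let $\kappa_i=(n/i)^{3/2}$ and $\tau=O(n/\Delta_{\max})$. Then $\bar\kappa$ has order $\sqrt n$. Up to logarithms, (2) gives $\sqrt n\,N$ evaluations and partially biased serial SGD gives $\sqrt n+N$. Theorem 2 gives $O(N)$.

## 4 Optimality and Speedup Results

### 4.1 Iterative Convergence: A Matching Lower Bound

A query returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen pair $(i,w)$. Algorithms may be adaptive and randomized, and they suffer no delay.

**Theorem 3.** *Fix $\mu,\epsilon>0$, numbers $\kappa_1\ge\dots\ge\kappa_n\ge1$, and $6\le N\le n$. Consider the problems (1), in sufficiently high dimension, with these constants, with $\sigma^2\le N\mu^2\epsilon$ and with $\Delta_{\max}\le\lceil2n/N\rceil$. An algorithm that reaches $\mathbb E\|w-w_\star\|^2\le\epsilon$ on all of them makes $\Omega(\Psi(N/2))$ queries in expectation on one of them.*

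Thus, for $\tau=O(n/\Delta_{\max})$, Theorem 2 is optimal up to constant factors in the cost and in $\epsilon$. The hard problems are about as sparse as a nontrivial problem can be: if $\Delta_{\max}\le n/(2N)$, then (11) shows that $w=0$ is already accurate.

The proof uses a smoothed Nemirovski function as in [22], random rotations as in [23], and separate blocks as in [24]. We first treat one block.

**Lemma 2.** *Let $\beta\ge0$, $\rho>0$ and $P\ge1$. In every sufficiently high dimension, there is a random convex $\beta$-smooth function $\psi$ with the following properties. The minimizer $x_\star$ of $\psi+\frac12\|\cdot\|^2$ has norm $\rho$. Any algorithm that outputs $x$ after a possibly random number $q$ of rounds, each with at most $P$ queries to $\psi$, satisfies*

$$\mathbb E\|x-x_\star\|^2\ge\rho^2\Big(\frac34-\frac{15\,\mathbb Eq}{\sqrt{1+\beta}}\Big).$$

*Proof.* Replacing $\psi$ by $\lambda^2\psi(\cdot/\lambda)$ rescales $x_\star$ and preserves smoothness, so it suffices to treat one value of $\rho$. Let $k=1+\lfloor\sqrt{\beta/24}\rfloor$, so that $5k\ge\sqrt{1+\beta}$. Let $\omega_1,\dots,\omega_k$ be a uniformly random orthonormal family in $\mathbb R^{d'}$.

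*Construction.* If $k=1$, take $\psi(x)=-\langle\omega_1,x\rangle$, so that $x_\star=\omega_1$. Otherwise put $y_\star=\sum_j(k+1-j)\omega_j$, $S=k(k+1)/2$ and $R=2\|y_\star\|+1$. Define

$$G(y)=\max\Big\{2\|y\|-R,\ \max_{j\le k}\big(k+1-j-\langle\omega_j,y\rangle\big)\Big\},$$

$$\psi(x)=\big(S-\tfrac18\big)\min_y\big\{G(y)+4\|y-x\|^2\big\}.$$

The function $\psi$ is convex, with smoothness at most $8S\le24(k-1)^2\le\beta$. Since $G$ is 2-Lipschitz, the minimizing $y$ lies within $1/4$ of $x$.

All the linear pieces are active at $y_\star$, so $-y_\star/S\in\partial G(y_\star)$. Hence $y_\star$ is the minimizing point for $x_\star=(1-\frac1{8S})y_\star$, and $\nabla\psi(x_\star)=-x_\star$. So $x_\star$ is the required minimizer, and $\rho=\|x_\star\|$ is deterministic.

*One direction per round.* Let $G_r$ be $G$ with the linear pieces $j>r$ removed. Fix $\theta>0$ with $4\theta\sqrt k\le1/8$ and, if $k\ge2$, with $\theta(R+k+1)\le1/8$. Call $x$ *$r$-blind* if $|\langle\omega_j,x\rangle|\le\theta\|x\|$ for all $j\ge r$.

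If $x$ is $r$-blind and $r<k$, then $G=G_r$ on the ball of radius $1/4$ around $x$. There are two cases.

- If $\|x\|\ge R+k+1$, the radial piece dominates every linear piece on the ball.
- Otherwise $|\langle\omega_j,y\rangle|\le3/8$ on the ball for all $j\ge r$, so piece $r$ dominates the later pieces.

Thus $G$ and $G_r$ give the same answer to a query at $x$.

Simulate the algorithm, answering round $r<k$ with $G_r$ in place of $G$, and stop if it asks for round $k$. In this simulation, the queries of round $r$ depend only on $\omega_1,\dots,\omega_{r-1}$ and the algorithm's seed. The same holds for an output made after $r-1$ rounds. Conditionally on these data, each such point satisfies $\mathbb E\langle\omega_j,x\rangle^2\le\|x\|^2/(d'-k)$ for $j\ge r$.

By Markov's inequality and a union bound, all these points are $r$-blind for their respective $r$, except on an event $\mathcal B$ of probability at most $k^2(P+1)/(\theta^2(d'-k))$. For large $d'$, this is at most $1/8$. Outside $\mathcal B$, the simulation agrees with the true run.

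*The error.* Suppose that $\mathcal B$ does not occur and $q<k$. Let $\Pi$ project onto the span of $\omega_{q+1},\dots,\omega_k$. Then $\|\Pi x\|\le\theta\sqrt k\|x\|$. Since $\sum_{j\le k}j^2\ge k^3/3$, we also have $\|\Pi x_\star\|^2\ge\rho^2(1-3q/k)$.

If $\|x\|\ge2\rho$, the squared error is at least $\rho^2$. Otherwise it is at least $\|\Pi x_\star\|^2-2\rho\|\Pi x\|\ge\rho^2(7/8-3q/k)$. So in every case, including the trivial ones $q\ge k$ and $\mathcal B$,

$$\|x-x_\star\|^2\ge\rho^2\big(7/8-3q/k-\mathbf 1_{\mathcal B}\big).$$

Taking expectations proves the lemma. ∎

*Proof of Theorem 3.* Let $m=\lceil2n/N\rceil\le3n/N$ and $J=\lfloor n/m\rfloor\ge N/6$. For $j\le J$, put

$$\beta_j=(\kappa_{jm}-1)\frac mn,\qquad K=\sum_{j\le J}\sqrt{1+\beta_j},\qquad \rho_j^2=\frac{2\epsilon\sqrt{1+\beta_j}}K .$$

Draw independent functions $\psi_j$ from Lemma 2, on disjoint sets of coordinates. Set $\phi_i=\mu\frac nm\psi_j$ for $(j-1)m<i\le jm$, and $\phi_i=0$ for $i>Jm$.

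Each $f_i$ is then $\mu\kappa_i$-smooth, and $\Delta_{\max}\le m$. The objective separates into the blocks $\mu(\psi_j+\frac12\|\cdot\|^2)$. The residual satisfies

$$\sigma^2\le\frac1n\sum_i\|\nabla\phi_i(w_\star)\|^2=\mu^2\frac nm\sum_j\rho_j^2\le N\mu^2\epsilon .$$

Apply Lemma 2 to each block, treating the other blocks as part of the algorithm's seed. If $q$ is the total number of queries, summing gives $\epsilon\ge2\epsilon(3/4-15\,\mathbb Eq/K)$. Hence $\mathbb Eq\ge K/60$.

Finally, $K\ge J\ge N/6$. Since $1+\beta_j\ge\kappa_{jm}m/n$ and the $\kappa_i$ are nonincreasing, we also have

$$K\ge\sqrt{\frac mn}\cdot\frac1m\sum_{i\ge m}\sqrt{\kappa_i}\ge\frac{\sqrt{N/3}}{n}\sum_{i>2n/N}\sqrt{\kappa_i}.$$

So $K=\Omega(\Psi(N/2))$. ∎

Taking all $\beta_j=0$ makes the losses linear, so that one query reveals a whole loss. Hence any method that handles one sample per iteration needs $\Omega(N)$ iterations, whatever it computes locally. Corollary 1 attains this for $\tau=O(1/\delta)$.

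### 4.2 Absolute Convergence: Wall-Clock Speedup

For general losses, iterations have different lengths, and enforcing the delay bound may leave threads idle. We now account for this. Suppose that each of $P$ threads evaluates one gradient per unit of time, and count only these evaluations. A free thread starts the next iteration as soon as the bound $\tau=P-1$ permits.

**Corollary 2.** *Let $\pi\le1/2$, $p_i=(1+\kappa_i/\bar\kappa)/(2n)$, and $u_{i,v}=np_i$ on $c_i$. Suppose that $P\le N$ and that $\sum_{i:v\in c_i}p_i\le1/P$ for all $v$. Then Algorithm 1 reaches error $\epsilon$ in expected time*

$$O\Big(\frac{N+\sqrt{N\bar\kappa\ln(2Nd)}}{P}\Big).$$

*Proof.* Here $\tau S_u\le S_p\le4\sigma^2$, so $T=\lceil316N\rceil$ suffices. We have $\ell_i\le2\bar\kappa$, and each $C_{t,v}$ is binomial with mean at most 2. The exponential bound in the proof of Theorem 2 shows that $\hat M=\max_t\|M_t\|$ has mean $O(\ln(2Td))$. By Lemma 1, the total work is $O(T+(T\hat M\bar\kappa)^{1/2})$.

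A greedy schedule finishes within the total work divided by $P$, plus the duration of the longest precedence chain [25]. In our chains, consecutive iteration numbers differ by at least $P$. A chain thus has at most $2T/P$ members, and its $j$-th member has $A_t\ge jP$. By Lemma 1, its duration is $O((T+(T\hat M\bar\kappa)^{1/2})/P)$. Taking expectations completes the proof. ∎

**The average degree alone is not enough.** Let $\sqrt P$ be an integer dividing $n$. In the construction above, use a single block of $m=n/\sqrt P$ samples, with $\beta=\sqrt P$ and $\rho^2=2\epsilon$, and let all other losses be zero. We may take $\kappa_i=P+1$ for all $i$. Then $N\le2\sqrt P$ and $\bar\Delta=n/P$, and the start $w=0$ has $\epsilon_0=2\epsilon$.

The delay $\tau=P$ meets the condition in (2), which would then give $O(P)$ iterations. However, the scheduler can run groups of $P$ iterations in which all reads precede all writes. By Lemma 2, at least $P^{1/4}/60$ such rounds are needed. Any method with one gradient per iteration therefore needs $\Omega(P^{5/4})$ iterations.

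### 4.3 Discussion: Frequent Features and Long Delays

**Frequent features.** Theorem 1 needs no sparsity, but (11) does. Suppose that $H=\{v:\pi_v>1/2\}$ is nonempty. A short warm start then replaces (11).

Draw $j$ uniformly among the $\lceil n/2\rceil$ samples with the smallest $\kappa_i$, and let $\kappa_{\rm med}$ be the largest of their constants. The minimizer $w^{(j)}$ of $f_j$ satisfies $\|w^{(j)}-w_\star\|\le\|\nabla f_j(w_\star)\|/\mu$. So $\mathbb E\|w^{(j)}-w_\star\|^2\le2\sigma^2/\mu^2$.

By the first bound quoted in Lemma 1, $O(\sqrt{\kappa_{\rm med}})$ accelerated steps on $f_j$ halve the distance to $w^{(j)}$. After

$$O\big(\sqrt{\kappa_{\rm med}}\,\ln(2+\mu^2\epsilon_0/\sigma^2)\big) \tag{13}$$

evaluations, we thus have a point $x$ with $\|x-w_\star\|\le\sigma/\mu+2\|w^{(j)}-w_\star\|$. Hence $\mathbb E\|x-w_\star\|^2\le18\sigma^2/\mu^2$.

Let $x_H$ equal $x$ on $H$ and zero elsewhere, and move the origin to $x_H$. The problem keeps the form (1), with supports $c_i\cup H$. For uniform $p$ and unit scores,

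$$S_u\le S_p=\sigma^2+\mu^2\|w_\star-x_H\|^2.$$

By (11) applied outside $H$, this has mean at most $20\sigma^2$. Theorem 2 therefore holds with a larger constant in $T$, with $\delta=\pi=1$ and $\Delta_i=n$, and with the extra cost (13). In this case $\bar\Delta>n/4$, so (2) covers only $\tau=O(1)$. In that range, our cost is $O(\Psi(O(N)))$ plus (13).

**Long delays.** For a fixed problem and a fixed $\tau$, the delay does not affect the leading term, even on dense data. Let $\Gamma$ bound $\ell_{i_t}\|M_t\|$ over all sequences; it can be chosen independently of $T$.

In Step 2, cocoercivity gives the stronger inequality $\langle e_t,y_t-w_\star\rangle\ge\|e_t\|_{M_t}^2/\Gamma$. This divides the $t$-th term on the right of (10) by $1+4A_t/\Gamma$. For uniform $p$, we have $\mathbb E\|\xi_t\|^2=\sigma^2/\mu^2$, so (8) gives

$$\mathbb E\|w_T-w_\star\|^2\le\frac{\sigma^2}{\mu^2T}+O\Big(\frac{\ln T}{T^2}\Big).$$

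The hidden constant depends on the problem and on $\tau$, but not on the scheduler.

**Limits.** We do not claim that the term $\tau\delta N$ is optimal when $\tau\gg1/\delta$. Bounds for sample-independent delays, such as [7], can be smaller there. When $N>n$, methods that use full passes, such as [8], can be faster. CD-ASGD must also be given a valid delay bound $\tau$.

## 5 Conclusion

Implicit steps damped by importance-weighted conflicts give a lock-free method whose iteration bound contains no Lipschitz constant. The bound separates into a sampling term and a delay term. It holds with sparse inconsistent reads and a scheduler that sees the samples. On sparse data, for $6\le N\le n$ and $\tau=O(n/\Delta_{\max})$, both the number of iterations and the number of gradient evaluations are optimal, up to constant factors in cost and accuracy, even among serial algorithms.
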